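# Online Convex Optimization with a Probe in Every Round: Iterated-Logarithm Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with losses in $[0,1]$ over a convex body in $\mathbb R^d$. Before each of its $T$ decisions, the learner names $C\ge2$ points and is told which has the smallest loss. Di Gregorio, Gupta, Leonardi and Russo (2026) proved a regret bound of $O(d\ln T)$ for every $C$. We determine how far it can be improved. For pairwise probes, with $\tau=T/d$ large and $d\ge2\ln\ln\tau$, the minimax regret is
$$
\Theta\left(d\sqrt{\frac{\ln\tau\cdot\ln\ln\ln\tau}{\ln\ln\tau}}\right).
$$
Each additional probed point replaces $\tau$ by $\ln\tau$ in this rate. The upper bounds hold on every body in every dimension. The lower bounds hold for any oracle with $C$ possible answers. No fixed probe size guarantees horizon-independent regret, whereas $\log^*\tau+1$ points give regret $O(d)$.

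## 1 Introduction

In online convex optimization (OCO), a learner chooses points $x_t$ in a convex set $K$, pays $f_t(x_t)$, and then sees the convex function $f_t$. Its regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\inf_{x\in K}\sum_{t=1}^T f_t(x).
$$
Bhaskara et al. (2023) showed that one comparison before each decision makes the regret independent of $T$, provided gradients and Hessians are bounded. Di Gregorio et al. (2026) assume only that the losses lie in $[0,1]$. With $k$ comparisons, each wrong with probability $\delta$, they obtain regret $O(dT\ln T/(k|1-2\delta|))$, and they show that the dependence on $T,k,\delta$ is optimal up to logarithmic factors in $T$.

When $k=T$ and $\delta=0$, however, that logarithm is the entire dependence on the horizon. Their model also permits probes of $C>2$ points, which their analysis treats as pairs. This leaves the following question.

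> *If every round has a perfect probe, must regret still grow with the horizon, and what does a larger probe buy?*

### 1.1 Our Model

We use the model of Di Gregorio et al. with $k=T$ and $\delta=0$. The set $K\subset\mathbb R^d$ is a convex body: it is compact and convex, with nonempty interior.

**Protocol.** An oblivious adversary fixes convex losses $f_1,\dots,f_T:K\to[0,1]$. In round $t$:

1. The learner chooses a set $P_t\subseteq K$ of at most $C$ points and is told a minimizer of $f_t$ on $P_t$, with ties broken at random.
2. It plays any $x_t\in K$.
3. It pays $f_t(x_t)$ and observes $f_t$.

**Regret.** Let $R_C(d,T)$ be the minimax expected regret on the worst body in $\mathbb R^d$.

A *list strategy* draws $P_t$ from a distribution determined by the past losses and plays the returned point. Our upper bounds use list strategies. Conversely, once its randomness is fixed, any learner has at most $C$ possible plays in a round, one per answer. It therefore pays at least the minimum of $f_t$ over $C$ points chosen in advance. Our lower bounds use only this fact.

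**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\Lambda_0$ is a sufficiently large absolute constant. For $T\ge d$, put
$$
L_0=\frac Td,\qquad L_{j+1}=\max(1,\ln L_j),\qquad \Phi_C=\sqrt{\frac{L_{C-1}L_{C+1}}{L_C}}\ \ge1 .
$$
Let $\log^*(T/d)$ be the least $j\ge1$ with $L_j=1$.

### 1.2 Our Results and Technical Challenges

**Regret guarantees.** For $C\ge2$ we prove
$$
d\,\Phi_C\,L_{C-1}^{-72C/d}\ \lesssim\ R_C(d,T)\ \lesssim\ d\,\Phi_C. \tag{1}
$$
The upper bound holds for all $T\ge d$ (Theorem 3.1). The lower bound holds when $d\ge8C$ and $L_{C-1}\ge\max(C,\Lambda_0)$ (Theorem A.1). There are three consequences.

- **The exact rate.** If also $d\ge CL_C$, then $R_C(d,T)\asymp d\,\Phi_C$. Up to lower-order logarithms, two points give $d\sqrt{\ln (T/d)}$, three give $d\sqrt{\ln\ln (T/d)}$, and so on.
- **Unbounded regret.** For each fixed $C$ and $d>144C$, there is one body on which the minimax regret tends to infinity with $T$. A global probe, which returns a minimizer of $f_t$ over $K$, gives regret at most zero.
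- **The probe size needed for regret $O(d)$.** Size $\log^*(T/d)+1$ suffices. For fixed $\gamma>0$, if $C\le(1-\gamma)\log^*(T/d)$ and $d\ge200C$, then $R_C(d,T)/d\to\infty$ as $T/d\to\infty$.

**Our approach and the main technical insight.** Bounded convex functions have small *one-sided* nets. Each point has a coarse substitute whose loss is never much larger, although it may be much smaller. Probing a point together with its substitute makes the fine location of the comparator cheap to learn. We turn this into the sharp bound for pairs by a minimax argument.

For larger probes we give an explicit reduction. One point follows exponential weights with a very high learning rate. The other points run a smaller-probe strategy, which sees only the rounds where that rate is unsafe and needs far less accuracy.

**Lower bounds.** Let $\Lambda=\ln(T/d)$. The adversary forces one probed point to stay near a curved part of the boundary, and occasionally gives it a large loss while sparing the comparator. Within $T$ rounds it can do this about $d\Lambda/\ln\Lambda$ times with success probability $1-\Lambda^{-2}$. On those rounds a pair is no better than one point.

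Attacks that succeed only with probability $1/2$ can be made $\ln\Lambda$ times as often. They confine the remaining point to a sequence of about $\ln\ln\Lambda$ nested faces of a polytope, each hiding order $d$ new bits. The resulting regret is of order $\sqrt{(d\Lambda/\ln\Lambda)(d\ln\ln\Lambda)}$. Disabling each further point exponentiates the horizon.

### 1.3 On the Power of the Adversary and the Probe Budget

Our hard losses are oblivious and piecewise linear. Their Lipschitz constants grow with $T$, so they are consistent with the results of Bhaskara et al. The lower bound also applies to every smaller budget and every noise level.

The upper bound tolerates missing probes. For $\delta=0$ and $k\ge T/2$, choose two disjoint uniformly random sets of $T-k$ rounds. On the first, play a sample from the exponential-weights density of Di Gregorio et al. On the second, play the better of two such samples. Use our strategy elsewhere, and update both strategies in every round.

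By their Lemmas 3.4 and 3.5, the equal mixture of the first two rules has regret $O(d\ln T+\sqrt{dV\ln T})-V/2=O(d\ln T)$, where $V$ is the cumulative loss variance. The combined regret is therefore $O(d\,\Phi_C+(1-k/T)\,d\ln T)$. In particular, (1) persists when $T-k\le T/\ln T$.

## 2 Related Work

Pairwise probes were introduced by Bhaskara et al. (2023), and budgets of best-action queries by M. Russo et al. (2024). Di Gregorio et al. (2026) unify the two models. Their $O(d\ln T)$ is the best previous bound we know for our setting, and we know of no previous lower bound for it that grows with $T$. From Bhaskara et al. and Di Gregorio et al. we take the idea that the better of two independent samples pays for the instability of the sampling distribution.

Tao and Zheng (2026) and Zhang (2026) prove $\Omega(d\ln(1+T/d))$ lower bounds on alternating regret using multiscale constructions on products of discs. Lemma A.2 uses the same geometric device, which is to spend one scale of a curved boundary per attack. Their learners have no probes. We need a high-probability form of the attack, and we use it to disable a point while a second game creates the regret. For Lipschitz losses, Sakaue (2026) obtains small-loss bounds with no dependence on the horizon.

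Our analysis of pairs follows the information-theoretic method of D. Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015). Chaining of mutual information appears in Asadi et al. (2018), and online chaining under one-sided continuity in Han et al. (2020). Paying for the best member of a list is also studied by Moran et al. (2023) for classification and by Bubeck et al. (2021) for several servers.

## 3 Main Algorithm and Regret Guarantees

**Theorem 3.1.** *For all $C\ge2$ and $T\ge d\ge1$, we have $R_C(d,T)\lesssim d\,\Phi_C$.*

We prove a version that allows a small error per round. Let $U_C(\Lambda)$ be the infimum of the numbers $U\ge0$ such that, for every $d,K,T$, some $C$-point list strategy satisfies
$$
\sum_{t=1}^n\mathbb E\min_{y\in P_t}f_t(y)\le\sum_{t=1}^n f_t(x)+dU+e^{-\Lambda}n \tag{2}
$$
for all $n\le T$, all loss sequences and all $x\in K$. This quantity is nondecreasing in $\Lambda$ and nonincreasing in $C$. For $\Lambda\ge\Lambda_0$ and $C\ge2$ we will show
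$$
U_{C+1}(\Lambda)\le U_C(7\ln\Lambda)+\frac2\Lambda, \tag{A}
$$
$$
U_2(\Lambda)\lesssim\sqrt{\frac{\Lambda\ln\ln\Lambda}{\ln\Lambda}}. \tag{B}
$$

We use a standard consequence of Borell's lemma (Borell, 1974): a centered real log-concave random variable $Z$ satisfies $(\mathbb E|Z|^q)^{1/q}\lesssim q\,\mathbb E|Z|$ for $q\ge1$. Expanding the exponential gives an absolute constant $A\ge1$ such that, with $\sigma=\mathbb EZ_+$,
$$
\mathbb Ee^{\eta Z}\le1+A\eta^2\sigma^2\qquad\text{whenever }\eta\ge0\text{ and }A\eta\sigma\le1. \tag{3}
$$

> **Algorithm 1: Two-Rate Exponential Weights with an Inner Strategy**
>
> **Input:** a body $K$, a number $\varepsilon\in(0,1/2]$, and a $C$-point list strategy $\mathcal B$. Put $\eta=1/(2\varepsilon)$.
>
> For $t=1,2,\dots$:
>
> 1. Let $p_t\propto\exp(-\sum_{s<t}\lambda_sf_s)$ be a density on $K$, with mean $\bar x_t$.
> 2. With probability $1-\varepsilon$, probe $\bar x_t$ together with a list drawn from $\mathcal B$. Otherwise probe $\bar x_t$ and a sample from $p_t$. Play the returned point.
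> 3. Observe $f_t$ and compute $b_t=\mathbb E_{y\sim p_t}(f_t(y)-f_t(\bar x_t))_+$.
> 4. If $b_t\le\varepsilon^2/A$, the round is *quiet*: set $\lambda_t=\eta$ and leave $\mathcal B$ unchanged.
> 5. Otherwise the round is *loud*: set $\lambda_t=1/2$ and pass $f_t$ to $\mathcal B$.

The densities and the set of loud rounds depend only on the losses. Define
$$
m_t=-\frac1{\lambda_t}\ln\mathbb E_{p_t}e^{-\lambda_tf_t},\qquad W(y)=f_t(\bar x_t)-f_t(y),\qquad a_t=\mathbb E_{p_t}W_+ .
$$
The point $\bar x_t$ is interior, so $f_t$ has a subgradient $g$ there. Under $p_t$, the variable $Z=\langle g,\bar x_t-y\rangle$ is centered and log-concave, and $W\le Z$. Hence
$$
a_t\le\sigma:=\mathbb EZ_+=\mathbb EZ_-\le\mathbb EW_-=b_t. \tag{4}
$$

### 3.1 Loss during quiet rounds

**Lemma 3.2.** *The expected loss in a quiet round is at most $m_t$.*

*Proof.* The point $\bar x_t$ is always probed, so the expected loss is at most $f_t(\bar x_t)-\varepsilon a_t$. By (4), $A\eta\sigma\le\varepsilon$. Since $z\mapsto e^{\eta z}-\eta z_+$ is nondecreasing, (3) and (4) give
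$$
\mathbb Ee^{\eta W}\le\mathbb Ee^{\eta Z}-\eta(\sigma-a_t)\le1+\eta\varepsilon\sigma-\eta(\sigma-a_t)\le1+\eta\varepsilon a_t .
$$
Thus $m_t=f_t(\bar x_t)-\eta^{-1}\ln\mathbb Ee^{\eta W}\ge f_t(\bar x_t)-\varepsilon a_t$. ∎

### 3.2 Loss during loud rounds

**Lemma 3.3.** *Let $B_t$ be the expected loss of $\mathcal B$ in a loud round. The expected loss of Algorithm 1 in that round is at most $(1-\varepsilon)B_t+\varepsilon m_t-\varepsilon^3/(3A)$.*

*Proof.* For $w\in[-1,1]$, convexity on each half of the interval gives $e^{w/2}\le1+\frac23w_+-\frac13w_-$. Using $a_t\le b_t$, we get
$$
m_t\ge f_t(\bar x_t)-\tfrac43a_t+\tfrac23b_t\ge f_t(\bar x_t)-a_t+\tfrac13b_t .
$$
The expected loss is at most $(1-\varepsilon)B_t+\varepsilon(f_t(\bar x_t)-a_t)$, and $b_t>\varepsilon^2/A$. ∎

*Proof of (A).* Fix $x\in K$ and put $r=e^{-\Lambda}$. The set $(1-r)x+rK$ has relative volume $r^d$, and on it $f_t\le f_t(x)+r$. The usual telescoping argument for exponential weights gives
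$$
\sum_{t\le n}\lambda_tm_t=-\ln\mathbb E_{p_1}e^{-\sum_{t\le n}\lambda_tf_t}\le d\Lambda+\sum_{t\le n}\lambda_t(f_t(x)+r).
$$
Dividing by $\eta$ yields
$$
\sum_{\rm quiet}(m_t-f_t(x))+\varepsilon\sum_{\rm loud}(m_t-f_t(x))\le2\varepsilon d\Lambda+rn. \tag{5}
$$
Take $\varepsilon=\Lambda^{-2}$, and let $\mathcal B$ satisfy (2) with parameters $7\ln\Lambda$ and $U$. Its error per loud round is $\Lambda^{-7}\le\varepsilon^3/(3A)$, which the negative term in Lemma 3.3 cancels. Add $1-\varepsilon$ times its guarantee to (5). Lemmas 3.2 and 3.3 then bound the regret by $dU+2d/\Lambda+rn$. ∎

### 3.3 Pairwise probes

We begin with the one-sided nets.

**Lemma 3.4.** *For every integer $j\ge1$ there is a map $\pi_j:K\to K$ with at most $16^{dj}$ values such that $f(\pi_jx)\le f(x)+2^{-j}$ for all $x\in K$ and all convex $f:K\to[0,1]$.*

*Proof.* We use a classical averaging argument. The function $z\mapsto\operatorname{vol}(K\cap(z-K))$ is supported on $2K$ and has integral $\operatorname{vol}(K)^2$. So, after translating $K$, the symmetric body $S=K\cap(-K)$ has volume at least $2^{-d}\operatorname{vol}K$.

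Put $r=2^{-j}$, and take a maximal family of disjoint sets $a+\frac r2S$ with $a\in K$. They lie in $(1+\frac r2)K$, so there are at most $2^d(1+2/r)^d\le16^{dj}$ of them. By maximality, each $x\in K$ has a center $a=x+rz$ with $z\in S$. Set $\pi_jx=a/(1+r)$. This is a convex combination of $x$ and $z$, so $f(\pi_jx)\le f(x)+r$. ∎

**Reduction to a prior.** Let $\ell=\lceil2\Lambda\rceil$, and restrict the learner to the finite set $\mathcal N=\bigcup_{j\le\ell}\pi_j(K)$. Since $2^{-\ell}\le e^{-\Lambda}$, it suffices to bound the regret against $\pi_\ell(K)$. Sequences shorter than $T$ are handled by padding with zero losses.

Choose a finite family of convex losses that approximates every convex loss within $1/T$ on $\mathcal N$. Rounding the observed losses to this family changes the regret by at most $2$. The game is now finite. By the minimax theorem, it suffices to bound the optimal expected regret under each prior on loss sequences.

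Fix a prior. Let $X$ be the best point of $\pi_\ell(K)$ in hindsight, and let $d\Delta$ be the optimal expected regret against $X$. We may assume $\Delta\ge0$. For $\omega=(t,f_1,\dots,f_t)$, define two measures of total mass $T/d$:
$$
\mathsf Q(\omega,x)=\tfrac1d\Pr(f_1,\dots,f_t,\,X=x),
$$
$$
\mathsf P(\omega,x)=\tfrac1d\Pr(f_1,\dots,f_t)\,\Pr(X=x\mid f_1,\dots,f_{t-1}).
$$
We write $\mathsf Pu$ and $\mathsf Qu$ for integrals. The two measures agree on functions of $\omega$. Under $\mathsf P$, the point $x$ is a posterior sample that the learner can draw before round $t$. A prime denotes a second such sample, conditionally independent given $\omega$.

Put $F=f_t(x)$ and $F_j=f_t(\pi_jx)$. By the definition of $\Delta$,
$$
\text{every pair strategy on }\mathcal N\text{ has expected total loss at least }d(\mathsf QF+\Delta). \tag{6}
$$
We will apply this to the three pairs $\{x,x'\}$, $\{x,\pi_jx\}$ and $\{x,\pi_jx'\}$.

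Say that $u(\omega,x)$ has *level $j$* if it depends on $x$ only through a fixed map with at most $16^{3dj}$ values. Every function has level $\Lambda$. A function of $(\omega,\pi_ix,\pi_{i'}x)$ with $i\le j$ and $i'\le j+1$ has level $j$.

**Lemma 3.5.** *Let $u$ have level $j$.*

*(a) If $|u|\le b$, then $|(\mathsf P-\mathsf Q)u|\lesssim\sqrt{j\min(\mathsf Pu^2,\mathsf Qu^2)}+bj$.*

*(b) If $0\le u\le b$, then $\mathsf Pu\lesssim\mathsf Qu+bj$ and $\mathsf Qu\lesssim\mathsf Pu+bj$.*

*(c) If $0\le u\le1$ and $\lambda>0$, then $\lambda\mathsf Qu\lesssim j+e^\lambda\mathsf Pu$.*

*Proof.* Let $\varphi$ be the map, and let $p,q$ be the images of $\mathsf P,\mathsf Q$ on $(\omega,\varphi(x))$. Squared Hellinger distance is at most relative entropy, so the chain rule for mutual information gives
$$
\sum(\sqrt q-\sqrt p)^2\le\sum q\ln\frac qp=\frac1d\sum_tI(\varphi(X);f_t\mid f_1,\dots,f_{t-1})\lesssim j .
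$$
For (a), apply Cauchy–Schwarz to $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. For (b), use $p\le2q+2(\sqrt p-\sqrt q)^2$. Both arguments also work with $p$ and $q$ exchanged. For (c), sum the inequality $q\lambda u\le q\ln(q/p)-q+pe^{\lambda u}$ and use $e^{\lambda u}-1\le e^\lambda u$. ∎

Let $\mu=\mathsf P[F\mid\omega]$. Let $h_j$ and $c_j$ be the projections of $F$ and $\mu$, respectively, onto the interval $[F_j-2^{-j},F_j]$. Both lie in $[0,1]$, and $c_j$ has level $j$. By Lemma 3.4,
$$
h_j=\min(F,F_j),\qquad |h_j-c_j|\le\min(2^{-j},|F-\mu|). \tag{7}
$$
Set
$$
J=\lceil2\log_2\Lambda\rceil,\qquad \rho=2^{-J}\le\Lambda^{-2},\qquad E=\sqrt{J\Lambda},\qquad D_j=\mathsf Q(F-h_j).
$$

**Lemma 3.6.** *We have $\mathsf P|F-\mu|+\mathsf Q|F-\mu|\lesssim\Lambda$. For $1\le j\le J$,*
$$
|(\mathsf P-\mathsf Q)(h_j-c_j)|\lesssim2^{-j/2}\Lambda, \tag{8}
$$
$$
D_j+(\mathsf P-\mathsf Q)h_j+\mathsf Q(F-c_j)^2\lesssim2^{-j/2}\Lambda+E. \tag{9}
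$$
*All three terms on the left of (9) are nonnegative.*

*Proof.* The pair $\{x,x'\}$ has total loss $d(\mathsf PF-\frac12\mathsf P|F-F'|)$. By Jensen's inequality, (6) and Lemma 3.5(a),
$$
\tfrac12\mathsf P|F-\mu|\le(\mathsf P-\mathsf Q)(F-\mu)\lesssim\sqrt{\Lambda\,\mathsf P|F-\mu|}+\Lambda .
$$
Thus $\mathsf P|F-\mu|\lesssim\Lambda$, and part (b) gives the same bound under $\mathsf Q$. By (7), $(h_j-c_j)^2$ has integral $O(2^{-j}\Lambda)$ under both measures. Part (a) now gives (8). It also follows that
$$
\mathsf Q(F-c_j)^2\lesssim D_j+2^{-j}\Lambda,\qquad \mathsf Q(c_j-\mu)^2\lesssim D_j+\Lambda .
$$
Apply (6) to the pair $\{x,\pi_jx\}$. Using (8), and part (a) for $c_j-\mu$, we obtain
$$
0\le D_j\le(\mathsf P-\mathsf Q)h_j\lesssim2^{-j/2}\Lambda+\sqrt{j(D_j+\Lambda)}+j .
$$
Since $j\le\Lambda$, this implies $D_j\lesssim\Lambda$. Substituting back proves (9). ∎

Write $h=h_J$ and $\nu=\mathsf P[h\mid\omega]$. The third pair shows that the variance of $h$ is smaller than $\Lambda$ by a logarithmic factor.

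**Lemma 3.7.** $\mathsf P(h-\nu)^2\lesssim\Lambda/J$.

*Proof.* Define $\psi(y)=\mathsf P[(h'-y-\rho)_+\mid\omega]$. For each $\omega$, this function is nonincreasing and $1$-Lipschitz, and it maps $[0,1]$ into $[0,1]$.

Fix $\omega$ and a threshold $s\in[0,1]$. Let $p_{ab}$ be the conditional probability under $\mathsf P$ that $(\mathbf 1\{F>s\},\mathbf 1\{F_J>s\})=(a,b)$. The probability that $\min(F,F_J')>s$ equals
$$
(p_{11}+p_{10})(p_{11}+p_{01})=p_{11}+p_{10}p_{01}-p_{11}p_{00}.
$$
We integrate the three terms over $s$.

- The integral of $p_{11}$ is $\nu$.
- The integral of $p_{10}p_{01}$ is the expected length of $[F_J,F)\cap[F',F_J')$. This length is at most $\min(F-h,\rho)$.
- The integral of $p_{11}p_{00}$ is the expectation of $(h'-\max(F,F_J))_+$. Since $\max(F,F_J)\le F+\rho$, it is at least the expectation of $\psi(F)$.

Applying (6) to the pair $\{x,\pi_Jx'\}$ therefore gives
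$$
\mathsf P\psi(F)\le\mathsf Ph-\mathsf QF+\mathsf P\min(F-h,\rho)\lesssim(\mathsf P-\mathsf Q)h+D_J+\rho\Lambda\lesssim E,
$$
by Lemma 3.5(b) and (9). Part (c) with $\lambda=\frac14\ln\Lambda$ yields $\mathsf Q\psi(F)\lesssim\Lambda/J$.

Next, $\psi(F_J)\le\psi(h)\le\psi(F)+F-h$, and $\psi(F_J)$ has level $J$. Since $F_J\le h+\rho$, part (b) gives
$$
\mathsf P(h'-h-2\rho)_+\le\mathsf P\psi(F_J)\lesssim\Lambda/J+D_J+J\lesssim\Lambda/J .
$$
Part (b) and Lemma 3.6 also give $\mathsf P(h'-h)_+\le\mathsf P|h-\mu|\lesssim\mathsf Q|h-\mu|+\Lambda\lesssim\Lambda$. Finally, $u^2\le(u-2\rho)_++2\rho u$ on $[0,1]$, so
$$
\mathsf P(h-\nu)^2=\mathsf P(h'-h)_+^2\lesssim\Lambda/J+\rho\Lambda\lesssim\Lambda/J .\qquad∎
$$

*Proof of (B).* Let $i=\lceil2\log_2J\rceil\le J$, so that $2^{-i/2}\le1/J$. By (6), $\Delta\le(\mathsf P-\mathsf Q)(h-\nu)$. Decompose
$$
h-\nu=(c_i-\nu)+\sum_{j=i}^{J-1}(c_{j+1}-c_j)+(h-c_J).
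$$
By (9), $\mathsf Q(c_j-c_{j'})^2\lesssim2^{-j/2}\Lambda+E$ for $j\le j'\le J$. Lemma 3.5(b) at level $J$ then gives $\mathsf P(c_i-c_J)^2\lesssim\Lambda/J$. Together with $\mathsf P(c_J-h)^2\lesssim\rho\Lambda$ and Lemma 3.7, this yields $\mathsf P(c_i-\nu)^2\lesssim\Lambda/J$.

Apply Lemma 3.5(a) to $c_i-\nu$ at level $i$ and to each $c_{j+1}-c_j$ at level $j$. Use (8) for the last term. We get
$$
\begin{aligned}
\Delta&\lesssim\sqrt{i\Lambda/J}+i+\sum_{j=i}^{J-1}\Big(\sqrt{j2^{-j/2}\Lambda}+\sqrt{jE}+j\Big)+1\\
&\lesssim\sqrt{i\Lambda/J}+J^{7/4}\Lambda^{1/4}+J^2\ \lesssim\ \sqrt{\frac{\Lambda\ln\ln\Lambda}{\ln\Lambda}} .\qquad∎
\end{aligned}
$$

### 3.4 Proving the regret bound

*Proof of Theorem 3.1.* For $j\ge1$, put $\Lambda_j=14\max(\Lambda_0,L_j)$. Then $7\ln\Lambda_j\le\Lambda_{j+1}$ and $e^{-\Lambda_1}T\le d$. Let $j^*$ be the first $j\ge1$ with $j=C-1$ or $L_j\le\Lambda_0$. Applying (A) repeatedly, and then discarding any unused probe points, gives
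$$
\frac{R_C(d,T)}d\le1+U_C(\Lambda_1)\le1+U_2(\Lambda_{j^*})+\sum_{1\le j<j^*}\frac2{\Lambda_j}.
$$
The sum is $O(1)$, because $L_{j+1}\le L_j/2$ for $j<j^*$. By (B), $U_2(\Lambda_{j^*})$ is $O(1)$ if $L_{j^*}\le\Lambda_0$ and $O(\Phi_C)$ otherwise. ∎

## 4 Concluding Remarks

With a perfect $C$-point probe in every round, the minimax regret for bounded convex losses is $\Theta(d\sqrt{L_{C-1}L_{C+1}/L_C})$, once $T/d$ is large and $d\ge CL_C$.

Three questions remain open. For fixed $d$, our exponents of $L_{C-1}$ differ by $72C/d$, and we do not know the smallest dimension in which regret is unbounded. Algorithm 1 is explicit, but the optimal pair strategy comes from the minimax theorem, and we have no efficient implementation of it. Finally, our upper bounds do not cover noisy probes.

# Appendix

## A Lower Bounds

**Theorem A.1.** *Let $C\ge2$, $d\ge8C$, and $\Lambda:=L_{C-1}\ge\max(C,\Lambda_0)$. There is a convex body in $\mathbb R^d$ on which every learner with $C$-point probes has worst-case expected regret*
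$$
\gtrsim d\sqrt{\frac{\Lambda\ln\ln\Lambda}{\ln\Lambda}}\ \Lambda^{-72C/d}.
$$
*For fixed $C$ and $d$, the same body works for all sufficiently large $T$.*

We use two geometric lemmas, proved in Section A.4. Let $\mathcal P=\{(x,y):x^2\le y\le1\}$.

**Lemma A.2 (Traps).** *Let $N\ge2$, $D\ge s\ge1$ and $M\ge1$ be integers. Put*
$$
\alpha=\frac1{16N^2},\qquad \zeta=\tfrac14(8N)^{-4sM/D}.
$$
*There are independent finitely valued secrets $\omega_1,\dots,\omega_M$, a point $Y\in\mathcal P^D$ determined by them, and convex functions $w_i,g_i:\mathcal P^D\to[0,1]$ with these properties:*

1. *$w_i$ is determined by $\omega_{<i}$, and $g_i$ by $\omega_{\le i}$.*
2. *$w_i(Y)=g_i(Y)=0$.*
3. *Given $\omega_{<i}$, every point $z$ with $w_i(z)\le\zeta$ satisfies $g_i(z)\ge\alpha$ with probability at least $1-N^{-s}$.*

We call $(w_i,g_i)$ a *trap of width $s$* with threshold $\zeta$.

**Lemma A.3 (Nested faces).** *Let $m\ge1$ and $\kappa=128^m$. There are a polytope $\mathcal H\subset\mathbb R^{2m}$ and points $q(\sigma)\in\mathcal H$, indexed by $\sigma\in\{\pm1\}^{m\times m}$, with the following property. For every $\sigma$ and every entry $(i,a)$, there are convex functions $\phi,\ell_{+1},\ell_{-1}:\mathcal H\to[0,1]$, depending on $\sigma$ only through its first $i-1$ rows, such that*
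$$
\tfrac12(\ell_{+1}+\ell_{-1})+\kappa\phi\ge\tfrac12\quad\text{on }\mathcal H, \tag{10}
$$
$$
\phi(q(\sigma))=0,\qquad \ell_\xi(q(\sigma))=\frac12-\frac\xi4\sum_{l=i}^m4^{i-l}\sigma_{la}. \tag{11}
$$

**Parameters.** Set
$$
D=\Big\lfloor\frac d{8C}\Big\rfloor,\qquad s=\min(D,\lceil2\log_2\Lambda\rceil),\qquad N=\lceil\Lambda^{2/s}\rceil,\qquad m=\max(1,\lfloor\log_{128}s\rfloor).
$$
Let $\alpha$ and $\kappa$ be as in the lemmas, and let $p=N^{-s}$. Then
$$
p\le\Lambda^{-2},\qquad \alpha\gtrsim\Lambda^{-4/s},\qquad \kappa\le128s,\qquad s\ln(8N)\lesssim\ln\Lambda. \tag{12}
$$
Let $r$ be the largest odd integer at most $c\Lambda/(m\ln\Lambda)$, where $c>0$ is a small absolute constant chosen before $\Lambda_0$. Since $m\lesssim\ln\ln\Lambda$, we have $r\asymp\Lambda/(m\ln\Lambda)$.

**Hard instances.** An *instance* consists of a compact convex domain, a finite filtered probability space, adapted convex losses $f_t$ with values in $[0,1]$, and a random comparator $X$. It is *$j$-hard* if there are $\mathcal F_{t-1}$-measurable numbers $\beta_t\in[0,\alpha]$ such that every list $P$ of $j$ points, with repetitions allowed, satisfies
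$$
\mathbb E\Big[\min\big(\alpha,\min_{x\in P}f_t(x)\big)\ \Big|\ \mathcal F_{t-1}\Big]\ge\beta_t. \tag{13}
$$
Write $V=\mathbb E\sum_t\beta_t$ and $V^\star=\mathbb E\sum_tf_t(X)$.

The whole sequence is drawn before play. Given $\mathcal F_{t-1}$, the learner's list of possible plays is independent of $f_t$. A $C$-hard instance therefore forces expected regret at least $V-V^\star$. Below, a function on one factor of a product is regarded as a function on the whole product.

### A.1 A hard instance for two points

**Domain.** Take the product of $B=\lfloor d/(4m)\rfloor$ copies of $\mathcal H$ and two copies of $\mathcal P^{\lfloor d/16\rfloor}$. Put $M=Bm^2r$, which lies between $dmr/8$ and $dmr/4$.

On the first parabolic factor, place $M$ *strong* traps of width $s$. On the second, independently place $16\kappa M$ *weak* traps of width $1$. Let $\zeta$ be the smaller of the two thresholds, and put $n=\lceil2\kappa/\zeta\rceil\ge8\kappa$.

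**Signs and comparator.** For each copy of $\mathcal H$ and each entry $(i,a)$, draw $r$ independent fair signs, and let $\sigma_{ia}$ be their majority. The comparator $X$ consists of the points $q(\sigma)$ and the two points $Y$ from Lemma A.2.

**Losses.** There is one phase of $n$ rounds for each of the $M$ signs, in nondecreasing order of the row index $i$. A phase has its sign $\xi$, the functions $\phi,\ell_{\pm1}$ of its entry, the next strong trap $(w,g)$, and the next $16\kappa$ weak traps. Let $(\tilde w,\tilde g)$ denote its first unused weak trap. Each round independently receives one of three types.

| Type | Probability | Loss while the phase is open |
|---|---|---|
| Test | $1/n$ | $\max(g,\alpha\ell_\xi)$ |
| Enforcement | $2\kappa/n$ | $\max(\tilde g,\alpha\phi)$, using up that weak trap |
| Waiting | the rest, at least $1/2$ | $\max(w,\tilde w)$ |

A phase closes after its first test, its $16\kappa$-th enforcement, or its last round. Any remaining rounds have zero loss.

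The filtration reveals the types and the used secrets as they occur. When a phase closes, it also reveals the sign and all secrets of that phase. At the start of an open round, the functions $w,\tilde w,\phi,\ell_{\pm1}$ are therefore known. The type, the sign $\xi$, and the two current secrets are still independent, with their original distributions.

**Lemma A.4.** *This instance is $2$-hard. For some $\theta\ge1/2$,*
$$
V=\frac{\theta\alpha M}2(1-p),\qquad V^\star\le\frac{\theta\alpha M}2\Big(1-\frac1{4\sqrt r}\Big).
$$
*Its horizon $T_2$ satisfies $d\le T_2\le de^{\Lambda/2}$.*

*Proof.* Take $\beta_t=\alpha(1-p)/(2n)$ in open rounds, and $\beta_t=0$ otherwise. Consider a pair $\{x,z\}$ in an open round.

If $\max(w,\tilde w)>\zeta$ at both points, waiting rounds alone contribute at least $\frac12\min(\alpha,\zeta)\ge\alpha\zeta/2\ge\alpha/n$ to (13).

Otherwise, say that $w(x),\tilde w(x)\le\zeta$. The strong trap gives $x$ loss at least $\alpha$ with probability at least $1-p$, independently of $\xi$. The weak trap does so with probability at least $1/2$. By (10), the left side of (13) is at least
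$$
\frac\alpha n\left[(1-p)\frac{\ell_{+1}(z)+\ell_{-1}(z)}2+\kappa\phi(z)\right]\ge\frac{\alpha(1-p)}{2n}.
$$

Let $\theta$ be the probability that a phase has a test while it is open. A phase contains $2\kappa$ rounds of enforcement type in expectation, so Markov's inequality gives $\theta\ge1-e^{-1}-1/8>1/2$. Each open round is a test with probability $1/n$, and a test closes the phase. The expected number of open rounds per phase is thus $n\theta$, which gives the formula for $V$.

The comparator pays only in tests, and the types are independent of the signs. The sign $\xi$ is independent of the later rows of $\sigma$, and
$$
\mathbb E[\xi\sigma_{ia}]=\frac{\mathbb E|\xi_1+\dots+\xi_r|}r\ge\frac1{\sqrt{3r}}\ge\frac1{2\sqrt r}.
$$
Here we used Hölder's inequality, since the sum has second moment $r$ and fourth moment at most $3r^2$. Equation (11) now gives the bound on $V^\star$.

Finally, $T_2=Mn\ge d$. By (12), $\ln(T_2/d)\lesssim mr\ln\Lambda$, with a constant independent of $c$. For small enough $c$, this gives $\ln(T_2/d)\le\Lambda/2$. ∎

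### A.2 Disabling one more point

**Lemma A.5.** *A $j$-hard instance on $K$ with horizon $T_j\ge d$ yields a $(j+1)$-hard instance on $K\times\mathcal P^D$ with values $\theta'(1-p)V$ and $\theta'V^\star$, where $\theta'\ge1-e^{-C}$. Its horizon satisfies*
$$
1\le T_{j+1}/d\le\exp(\Gamma\,T_j/d),
$$
*where $1\le\Gamma\lesssim C\ln\Lambda$ and $\Gamma$ does not depend on $j$.*

*Proof.* Place $T_j$ traps of width $s$ on the new factor, independently of the old instance. Let $\zeta$ be their threshold, and put $n=\lceil2/\zeta\rceil$.

Replace old round $i$ by a phase of $Cn$ rounds. In each open round, with probability $1/n$ the loss is $\max(f_i,g_i)$ and the phase closes. Otherwise the loss is $w_i$. Closed rounds have zero loss. The filtration reveals these coin flips as they occur. It reveals the old $\mathcal F_i$ and the secret $\omega_i$ when the phase closes or ends.

We claim that (13) holds in open rounds with value $(1-p)\beta_i/n$. If all $j+1$ points have $w_i>\zeta$, its left side is at least $\frac12\min(\alpha,\zeta)\ge\alpha/n$. Otherwise one point has $g_i\ge\alpha$ with probability at least $1-p$, independently of $f_i$. On that event, the truncated minimum of $\max(f_i,g_i)$ is at least the truncated minimum of $f_i$ over the other $j$ points. The claim follows from $j$-hardness.

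Each old loss is used with probability $\theta'=1-(1-1/n)^{Cn}$, independently of the old instance, and each phase has $n\theta'$ open rounds in expectation. With comparator $(X,Y)$, this gives the stated values.

Finally, $T_{j+1}=CnT_j$. By (12) and $D\ge d/(16C)$, we have $\ln n\lesssim C(\ln\Lambda)\,T_j/d$. ∎

### A.3 Proving the lower bound

*Proof of Theorem A.1.* Start from Lemma A.4 and apply Lemma A.5 a total of $C-2$ times.

**Dimension.** The domain has dimension at most $2mB+4\lfloor d/16\rfloor+2(C-2)D\le d$. View it in its affine hull and, if necessary, multiply it by a cube to obtain a body in $\mathbb R^d$. It depends on $T$ only through $m$, which is constant once $2\log_2\Lambda\ge D$.

**Horizon.** Put $z_j=2\Gamma T_j/d$. Since $C\le\Lambda$ and $\Lambda$ is large, $z_2\le e^\Lambda=L_{C-2}$. Since $2\Gamma\le e^\Gamma$ and $T_j\ge d$, we have $z_{j+1}\le e^{z_j}$. Hence $z_j\le L_{C-j}$ by induction, and $T_C\le T$. Pad the sequence with zero losses.

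**Regret.** The product of $\theta$ and all the factors $\theta'$ is at least $\frac12(1-Ce^{-C})\ge\frac14$. Also $Cp\le1/\Lambda\le1/(8\sqrt r)$. Therefore
$$
V-V^\star\ge\frac{\alpha M}8\left[(1-p)^{C-1}-1+\frac1{4\sqrt r}\right]\ge\frac{\alpha M}{64\sqrt r}\gtrsim d\,\Lambda^{-4/s}\sqrt{\frac{m\Lambda}{\ln\Lambda}} .
$$
We have $\ln\ln\Lambda=\ln s+\ln\ln(\Lambda^{1/s})\lesssim m\Lambda^{1/s}$. So the last expression is $\gtrsim d\,\Phi_C\,\Lambda^{-9/(2s)}$. The theorem follows from $\Lambda^{1/s}\le\max(\sqrt2,\Lambda^{16C/d})$. ∎

### A.4 The geometric lemmas

*Proof of Lemma A.2.* Put $\gamma=1/(8N)$, so that $\alpha=4\gamma^2$. Each copy of $\mathcal P$ carries a current interval $[c-\rho,c+\rho]$, initially $[-1,1]$. Use the affine coordinates
$$
u=\frac{x-c}\rho,\qquad v=\frac{y-2cx+c^2}{\rho^2}\ge u^2 .
$$
To use this copy, draw $\tau$ uniformly from $\{-1+(2l-1)/N:1\le l\le N\}$. Put $b=v-2\tau u+\tau^2\ge(u-\tau)^2$, and define
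$$
w=\frac{\rho^2}4(v-1)_+,\qquad g=4\gamma\big(|u-\tau|-\gamma b-\gamma\big)_+ .
$$
Then replace $(c,\rho)$ by $(c+\rho\tau,\gamma\rho)$. The new interval lies inside the old one, since $|\tau|+\gamma\le1$.

Both functions are convex, because $v$ and $b$ are affine. We have $w\le1$ since $\rho^2v\le4$. We have $g\le1$ since $4\gamma(a-\gamma a^2)\le1$ for all real $a$. Both functions vanish at $(x,x^2)$ whenever $x$ lies in the new interval.

If $w\le\rho^2/4$ at a point, then $v\le2$ there, and so $b\le3+2\sqrt2<6$. All but at most one of the $N$ choices of $\tau$ satisfy $|u-\tau|\ge1/N=8\gamma$. For those choices, $g\ge4\gamma^2=\alpha$.

Now form $\lfloor D/s\rfloor\ge D/(2s)$ disjoint blocks of $s$ copies, and assign the traps to the blocks cyclically. Trap $i$ uses every copy in its block independently. Its secret is the vector of draws, and $w_i,g_i$ are the maxima of the corresponding functions.

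Before any trap, its block has been used at most $2sM/D$ times, so $\rho^2/4\ge\zeta$. This proves property 3. For $Y$, take the point $(c,c^2)$ in each copy, where $c$ is the center of its final interval. ∎

*Proof of Lemma A.3.* Write $\sigma_l\in\{\pm1\}^m$ for row $l$ of $\sigma$. Define
$$
x(\sigma)=\sum_{l=1}^m4^{-l}\sigma_l,\qquad c_i(\sigma)=\sum_{l<i}4^{-l}\sigma_l,\qquad y_i(\sigma)=2\langle c_i(\sigma),x(\sigma)\rangle-\|c_i(\sigma)\|^2 .
$$
Let $q(\sigma)=(x(\sigma),y_1(\sigma),\dots,y_m(\sigma))$, and let $\mathcal H$ be the convex hull of these points. Given $\sigma$ and $(i,a)$, put $c=c_i(\sigma)$ and define the affine functions
$$
\phi(x,y)=\frac{y_i-2\langle c,x\rangle+\|c\|^2}m,\qquad u(x,y)=4^i(x_a-c_a).
$$
Consider any $\sigma'$, and write $x'=x(\sigma')$ and $c'=c_i(\sigma')$. Then
$$
\phi(q(\sigma'))=\frac{\|x'-c\|^2-\|x'-c'\|^2}m\le1,\qquad \|x'-c'\|_\infty\le\tfrac43\,4^{-i}.
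$$
If $c'=c$, then $\phi=0$ and $|u|\le4/3$ at $q(\sigma')$.

Otherwise $i\ge2$, and the coordinates of $4^{i-1}c$ and $4^{i-1}c'$ are odd integers. Wherever $c$ and $c'$ differ, they differ by at least $8\cdot4^{-i}$. Each such coordinate contributes at least $\big((20/3)^2-(4/3)^2\big)16^{-i}\ge16^{-m}$ to the numerator above, and the other coordinates contribute zero. Hence $\kappa\phi\ge8^m/m\ge4^m\ge|u|$ at $q(\sigma')$.

By convexity, $0\le\phi\le1$ and $|u|\le4/3+\kappa\phi$ throughout $\mathcal H$. Set
$$
\ell_\xi=\Big(\frac12-\frac{\xi u}4-\kappa\phi\Big)_+ .
$$
This function is convex and at most $5/6$. Dropping the positive part and averaging over $\xi$ gives (10). At $q(\sigma)$ we have $\phi=0$ and $u=\sum_{l\ge i}4^{i-l}\sigma_{la}\in[-4/3,4/3]$, which gives (11). ∎
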